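\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indot}[2]{\langle #1,\,#2\rangle}

\title{A Short Finite Sample Analysis of\\
Truncated Emphatic Temporal Difference Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated emphatic Temporal Difference (TD) methods stabilize off-policy learning by weighting each update with a followon trace of finite length.
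The main theorem of \citet{zw} bounds the mean squared error of their control algorithm by $\fO(\ln^3 t/t)$.
Its proof follows a window of past transitions and compares it with an auxiliary Markov chain over a mixing time.
We give a self-contained proof that looks only one step ahead.
A single identity both averages the Markovian noise and shortens the trace by one term, so an induction on the length of the trace does all the probabilistic work.
With the same assumptions and learning rates, the rate improves to $\fO(1/t)$, in prediction as well as in control.
\end{abstract}

\section{Introduction}

An \emph{off-policy} Reinforcement Learning (RL) agent collects data with one policy and learns about another.
If it also bootstraps from a linear function approximator, its weights may diverge \citep{baird}.
Emphatic TD methods \citep{smw} restore stability by multiplying each update by the \emph{followon trace}, a discounted sum of products of importance sampling ratios.
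\citet{zw} keep only the $n+1$ most recent terms of this sum.
Their main theorem (Theorem~12 there) says that the resulting control algorithm, Projected Truncated Emphatic Expected SARSA, has mean squared error $\fO(\ln^3t/t)$.
Two features of the algorithm make the proof long.
\begin{enumerate}
\item The trace has memory. It depends on past transitions, and also on the past weights with which the ratios were computed.
\item The behavior policy moves with the weights, so the data do not come from a fixed Markov chain.
\end{enumerate}

In this paper, we handle both features with one observation.
Shifting a bounded sequence by one time step changes it by a telescoping term, and such terms do not affect the rate.
The shift lets us move a transition matrix from the trace onto the function that the trace multiplies.
Repeating this move replaces the trace by its limiting weights.

We make three contributions.
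First, we give a short proof of the theorem of \citet{zw}.
The convergence argument is contained in Sections~\ref{sec proof trace} and~\ref{sec proof main}, and the preliminary facts are also proved from scratch.
Second, the proof gives more: the rate is $\fO(1/t)$, the bound holds from $t=1$, and the chains may be periodic.
Third, we obtain their finite sample theorem for prediction (Theorem~5 there), with the same improvements, by an exact reduction to control.

\section{Background}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\one$ for the vector of ones, and $D_v$ for the diagonal matrix with diagonal $v$.
For a square matrix $M$, let $\lambda(M)\doteq\min_{\norm{v}=1}v^\top Mv$, the least eigenvalue of $(M+M^\top)/2$.
We fix a radius $R$ and let $\Pi_R$ be the Euclidean projection onto $\fB\doteq\{w\in\R^K:\norm{w}\le R\}$; it is nonexpansive.
Two textbook results are used.
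An irreducible finite stochastic matrix $P$ has a unique invariant distribution, and $Pu=u$ only for constant $u$.
A continuous map from a closed ball in $\R^K$ to itself has a fixed point (Brouwer's theorem).

The environment is a Markov Decision Process with finite state and action spaces $\fS$ and $\fA$, reward function $r$, transition kernel $p$, and discount factor $\gamma\in[0,1)$.
At time $t$ the agent is at the pair $Z_t\doteq(S_t,A_t)$.
It receives $R_{t+1}\doteq r(Z_t)$ and moves to $S_{t+1}\sim p(\cdot|Z_t)$.
The law of $S_0$ is arbitrary.
Both algorithms below are due to \citet[Algorithms~2 and~4]{zw}.
They use a truncation length $n$, an initial weight $w_0\in\fB$, and the learning rates
\begin{equation}\label{eq lr}
\alpha_t\doteq\frac{1}{2\alpha_\lambda(t+1)},\qquad \alpha_\lambda>0.
\end{equation}
All traces start from $F_{-1,k}=F_{t,-1}=0$.

\subsection{Prediction}

Here the target policy $\pi$ and the behavior policy $\mu$ are fixed.
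Each state has a feature $x(s)\in\R^K$ and an interest $i(s)\ge0$.
With $A_t\sim\mu(\cdot|S_t)$ and $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, Projected Truncated Emphatic TD is
\begin{equation}\label{eq td}
\begin{aligned}
F_{t,k}&\doteq i(S_t)+\gamma\rho_{t-1}F_{t-1,k-1}\qquad(0\le k\le n),\\
w_{t+1}&\doteq\Pi_R\Big(w_t+\alpha_t\rho_tF_{t,n}\big(R_{t+1}+\gamma x(S_{t+1})^\top w_t-x(S_t)^\top w_t\big)x(S_t)\Big).
\end{aligned}
\end{equation}
Let $X$ have rows $x(s)^\top$.
Let $P_\pi$ and $r_\pi$ be the transition matrix and the expected reward under $\pi$, and let $d_\mu$ be the invariant distribution under $\mu$.
The emphatic weights are
\begin{equation}\label{eq f}
f_{-1}\doteq0,\qquad f_k\doteq D_{d_\mu}i+\gamma P_\pi^\top f_{k-1},\qquad
f\doteq\lim_{k\to\infty}f_k=\sum_{j\ge0}(\gamma P_\pi^\top)^jD_{d_\mu}i.
\end{equation}

\subsection{Control}

Now $x$ and $i\ge0$ are functions of state-action pairs, and the policies $\pi_w$ and $\mu_w$ depend on the weight.
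Let $\rho(w,s,a)\doteq\pi_w(a|s)/\mu_w(a|s)$ and $\rho_t\doteq\rho(w_t,Z_t)$.
Projected Truncated Emphatic Expected SARSA draws $A_0\sim\mu_{w_0}(\cdot|S_0)$ and $A_{t+1}\sim\mu_{w_t}(\cdot|S_{t+1})$, and computes
\begin{equation}\label{eq sarsa}
\begin{aligned}
F_{t,k}&\doteq i(Z_t)+\gamma\rho_tF_{t-1,k-1}\qquad(0\le k\le n),\\
\delta_t&\doteq R_{t+1}+\gamma\textstyle\sum_a\pi_{w_t}(a|S_{t+1})\,x(S_{t+1},a)^\top w_t-x(Z_t)^\top w_t,\\
w_{t+1}&\doteq\Pi_R\big(w_t+\alpha_tF_{t,n}\,\delta_t\,x(Z_t)\big).
\end{aligned}
\end{equation}
In this setting $X$, $P_\pi$, $P_\mu$, and $d_\mu$ are indexed by pairs, with $P_\pi((s,a),(s',a'))\doteq p(s'|s,a)\pi(a'|s')$.
We again define $f_k$ and $f$ by \eqref{eq f}.\footnote{\citet{zw} define $f_k(z)$ as $d_\mu(z)\lim_t\E[F_{t,k}|Z_t=z]$, for fixed policies and an ergodic chain. The definitions agree. The vectors $h_{t,k}(z)\doteq\E[F_{t,k}\mathbb{I}\{Z_t=z\}]$ satisfy $h_{t,k}(z)=\Pr(Z_t=z)i(z)+\gamma(P_\pi^\top h_{t-1,k-1})(z)$, which becomes \eqref{eq f} as $t\to\infty$. The same holds in prediction, with $S_t$ for $Z_t$.}
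Taking $(\mu,\pi)=(\mu_w,\pi_w)$, we set
\begin{equation}\label{eq Ab}
A_w\doteq X^\top D_{f_n}(\gamma P_\pi-I)X,\qquad b_w\doteq X^\top D_{f_n}r,\qquad
\fW_*\doteq\{w:A_ww+b_w=0\}.
\end{equation}
The equation defining $\fW_*$ says that $Xw$ is the $f_n$-weighted least squares projection of $r+\gamma P_\pi Xw$ onto the range of $X$.
So $\fW_*$ is the set of fixed points of emphatic approximate value iteration studied by \citet{zw}.

\section{Difficulties in Existing Analyses}

Two routes to a finite sample bound for \eqref{eq sarsa} are available in the literature.
Both start by enlarging the state to the window $(Z_{t-n},\dots,Z_t,S_{t+1})$.

\citet{zw}, following \citet{zou}, go back $n+\fO(\ln t)$ steps and run an auxiliary chain in which the behavior policy is frozen.
They then bound four errors.
These come from the old weights inside the trace, the movement of the weights, the difference between the laws of the true and auxiliary windows, and the distance of the auxiliary window from stationarity.
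The proof takes eight auxiliary lemmas and a mixing estimate that is uniform over policies.

The other route is the Poisson equation method \citep{bmp}, which avoids mixing times and yields $\fO(1/t)$ rates in related problems \citep{liwai,haque}.
Those results require an update that is a function of the current weight and the current state of a chain.
To follow them, one must still compare the trace with one recomputed from the current weight, identify the invariant law of the window chain and the mean update under it, and show that the Poisson equation of the window chain has a Lipschitz solution.

We never enlarge the state.
All we use about the trace is that it is bounded, that it is known at time $t$, and that it obeys its recursion.

\section{Prediction: Projected Truncated Emphatic TD}

We begin with fixed policies.

\begin{assumption}\label{assu mu}
The policy $\mu$ gives every action positive probability and induces an irreducible chain on $\fS$.
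\end{assumption}
\begin{assumption}\label{assu rank}
The columns of $X$ are linearly independent.
\end{assumption}

The expected update is stable once the trace is long enough.
The next lemma holds whether the indices are states or state-action pairs.

\begin{lemma}\label{lem nd}
Let Assumptions~\ref{assu mu} and~\ref{assu rank} hold, and suppose that
\begin{equation}\label{eq n}
\gamma^{n+1}\norm{f}_1\norm{I-\gamma P_\pi}<\lambda\big(D_f(I-\gamma P_\pi)\big).
\end{equation}
Then $\lambda\big(X^\top D_{f_n}(I-\gamma P_\pi)X\big)>0$.
\end{lemma}

Section~\ref{sec proof nd} contains the proof.
\citet[Lemma~3]{zw} assume \eqref{eq n} with $\norm{f}_1$ replaced by $(d_{\mu,\max}^2/d_{\mu,\min})\norm{D_{d_\mu}^{-1}f}_1$, where $d_{\mu,\max}$ and $d_{\mu,\min}$ are the extreme entries of $d_\mu$.
That quantity is at least $\norm{f}_1$, so their condition implies ours.

\begin{theorem}\label{thm prediction}
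Under the hypotheses of Lemma~\ref{lem nd}, put
\[
A_n\doteq X^\top D_{f_n}(\gamma P_\pi-I)X,\qquad b_n\doteq X^\top D_{f_n}r_\pi,\qquad w_{*,n}\doteq-A_n^{-1}b_n.
\]
If $R\ge\norm{w_{*,n}}$ and $0<\alpha_\lambda<\lambda(-A_n)$, then the iterates \eqref{eq td} satisfy $\E\norm{w_t-w_{*,n}}^2=\fO(1/t)$.
\end{theorem}

We derive this in Section~\ref{sec proof prediction} from the result for control, Theorem~\ref{thm main}.

\section{Control: Fixed Points of the Expected Update}

Let $\Lambda_M$ and $\Lambda_\Pi$ be the closures of $\{\mu_w:w\in\R^K\}$ and $\{\pi_w:w\in\R^K\}$.
Both sets are compact.

\begin{assumption}\label{assu closure}
Every $\mu\in\Lambda_M$ satisfies Assumption~\ref{assu mu}.
\end{assumption}
\begin{assumption}\label{assu lip}
The maps $w\mapsto\mu_w$ and $w\mapsto\pi_w$ are Lipschitz.
\end{assumption}

These are the assumptions of \citet{zw}, with ergodicity relaxed to irreducibility.
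One matrix inverse carries everything we need to know about the long-run behavior of the chain.

\begin{lemma}\label{lem regular}
Let Assumptions~\ref{assu closure} and~\ref{assu lip} hold.
Then $N_\mu\doteq(I-P_\mu+\one\one^\top)^{-1}$ exists for every $\mu\in\Lambda_M$, and
\begin{equation}\label{eq N}
d_\mu^\top=\one^\top N_\mu,\qquad (I-P_\mu)N_\mu=I-\one d_\mu^\top.
\end{equation}
At $(\mu,\pi)=(\mu_w,\pi_w)$, each of $P_\mu$, $P_\pi$, $\rho$, $N_\mu$, $d_\mu$, $f_k$, $A_w$, $b_w$ is bounded and Lipschitz in $w$.
\end{lemma}

\begin{lemma}\label{lem fixed}
Let Assumptions~\ref{assu rank}, \ref{assu closure}, and~\ref{assu lip} hold, and let \eqref{eq n} hold on $\Lambda_M\times\Lambda_\Pi$.
Then $\fW_*$ is nonempty and bounded.
\end{lemma}

The proofs are in Sections~\ref{sec proof regular} and~\ref{sec proof fixed}.
From now on, $L_A$ and $L_b$ denote any Lipschitz constants of $w\mapsto A_w$ and $w\mapsto b_w$.

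\section{Control: Projected Truncated Emphatic Expected SARSA}

To state the key lemma we need two pieces of notation.
A \emph{test function} is a map $\phi:\fB\times(\fS\times\fA)\to\R$ that is Lipschitz in its first argument, and hence bounded.
Along the trajectory of \eqref{eq sarsa} we abbreviate
\[
\phi_t\doteq\phi(w_t,Z_t).
\]
Products of test functions are pointwise.
Matrices and vectors act on the second argument, with the policies evaluated at the first.
For example, $(P_\mu\phi)(w,\cdot)\doteq P_{\mu_w}\phi(w,\cdot)$, and $(d_\mu^\top\phi)(w,z)\doteq d_{\mu_w}^\top\phi(w,\cdot)$ for every pair $z$.
By Lemma~\ref{lem regular}, multiplying a test function by $i$, $\rho$, $P_\mu$, $P_\pi$, $N_\mu$, $d_\mu^\top$, or $f_k^\top$ gives a test function.

For two sequences of random variables, we write $\xi_t\approx\eta_t$ if there is a bounded sequence of numbers $c_t$ such that
\[
\E\xi_t-\E\eta_t=c_t-c_{t+1}+\fO(\alpha_t)\qquad\text{for all }t\ge0.
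\]
The bound on $c_t$ and the constant in $\fO(\alpha_t)$ must depend on neither $t$ nor $\alpha_\lambda$.
This is an equivalence relation, and it is preserved by linear combinations with constant coefficients.
Up to this relation, the random trace acts on every test function as the vector of emphatic weights does.

\begin{lemma}\label{lem trace}
Let Assumptions~\ref{assu closure} and~\ref{assu lip} hold.
Then $F_{t,n}\,\phi_t\approx(f_n^\top\phi)_t$ for every test function $\phi$.
\end{lemma}

We prove this in Section~\ref{sec proof trace}.
A single application of it gives the main theorem.

\begin{theorem}\label{thm main}
Let Assumptions~\ref{assu closure} and~\ref{assu lip} hold.
Let $w_*\in\fW_*\cap\fB$, and suppose that
\begin{equation}\label{eq small}
0<\alpha_\lambda<\lambda_*\doteq\lambda(-A_{w_*})-(L_AR+L_b).
\end{equation}
Then $\fW_*\cap\fB=\{w_*\}$.
Moreover, there are constants $c$ and $C$, independent of $t$ and $\alpha_\lambda$, such that the iterates \eqref{eq sarsa} satisfy, for all $t\ge1$,
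\begin{equation}\label{eq rate}
\E\norm{w_t-w_*}^2\le\frac1t\left(\frac{2c}{\alpha_\lambda}+\frac{C}{2\alpha_\lambda^2}\min\left\{\frac{\lambda_*}{\lambda_*-\alpha_\lambda},\,1+\ln t\right\}\right)=\fO\!\left(\frac1t\right).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec proof main}, followed by values for $c$ and $C$.

Theorem~\ref{thm main} contains Theorem~12 of \citet{zw} in full.
Their hypotheses include those of Lemma~\ref{lem fixed}, so $\fW_*$ is nonempty and bounded, and their $R$ is chosen so that $\fW_*\subseteq\fB$.
Their Lipschitz constants for $A_w$ and $b_w$ are written $C_1L_\mu+C_2L_\pi$ and $C_3L_\mu+C_4L_\pi$; we take these as $L_A$ and $L_b$.
Their learning rate is \eqref{eq lr} with $0<\alpha_\lambda<\lambda''_{min}$, where $\lambda''_{min}$ is the infimum of $\lambda_*$ over $w_*\in\fW_*$.
Hence \eqref{eq small} holds at every $w_*\in\fW_*$.
It follows that $\fW_*$ is a single point and that the error is $\fO(1/t)$, which implies their bound $\fO(\ln^3t/t)$.

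\section{Related Work}

The closest work is \citet{zw}, and we know of no other proof of their theorem.
We keep two short deterministic steps of theirs.
One is the perturbation argument for Lemma~\ref{lem nd}.
The other is the drift inequality \eqref{eq drift}, which goes back to the analyses of SARSA by \citet{melo} and \citet{zou}.
The use of Brouwer's theorem for approximate value iteration is due to \citet{dfvr}.
We apply it directly to the map that sends a weight to the TD solution for its policies, a map studied on-policy by \citet{perkins}.

The recursion for the emphatic weights comes from \citet{smw}.
\citet{yu} uses truncated traces inside an asymptotic convergence proof.
\citet{guan} obtain finite sample bounds for a different prediction algorithm, which restarts the trace for each update.
Shifting time indices to move a trace onto future terms is the familiar passage between the backward and forward views of TD learning \citep{maei,sb}, usually carried out with fixed weights.
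Lemma~\ref{lem trace} can be read as a version of that passage for moving weights and moving policies.

The second identity in \eqref{eq N} solves a Poisson equation, and its use for averaging Markovian noise is classical \citep{bmp}.
With this tool, \citet{liwai} prove an $\fO(1/t)$ rate for unprojected stochastic gradient updates with iterate-dependent chains, \citet{haque} point out that aperiodicity is unnecessary, and \citet{nanda} treat $Q$-learning with time-varying policies.
Adding the telescoping term to the squared error is the perturbed Lyapunov function method \citep{ky}; see \citet{liu} for a recent use in RL.
None of these devices is new here.
Our contribution is to allow a history-dependent factor in the one-step identity \eqref{eq step}.
The same identity then disposes of the trace by induction, and no chain of windows has to be analyzed.

\section{Conclusion}

We derived the finite sample guarantees of truncated emphatic TD methods from a one-step identity and an induction on the length of the trace, and removed their logarithmic factors.
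Like the original theorem, ours requires a projection and the smallness condition \eqref{eq small}.
We did not revisit the asymptotic results of \citet{zw} for the unprojected algorithms.
Since the argument uses little about the trace beyond its recursion, other eligibility traces are a natural next case.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem nd}}\label{sec proof nd}
\begin{proof}
The vector $f-f_n=(\gamma P_\pi^\top)^{n+1}f$ is nonnegative and its entries sum to $\gamma^{n+1}\norm{f}_1$.
Thus $\norm{D_f-D_{f_n}}\le\gamma^{n+1}\norm{f}_1$, and
\[
\lambda\big(D_{f_n}(I-\gamma P_\pi)\big)\ge\lambda\big(D_f(I-\gamma P_\pi)\big)-\gamma^{n+1}\norm{f}_1\norm{I-\gamma P_\pi}>0.
\]
The claim follows because $Xv\ne0$ whenever $v\neq0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem regular}}\label{sec proof regular}
\begin{proof}
By Assumption~\ref{assu closure}, $P_\mu$ is irreducible on state-action pairs.
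We have $d_\mu^\top(I-P_\mu+\one\one^\top)=\one^\top$.
So if $(I-P_\mu+\one\one^\top)u=0$, then $\one^\top u=0$ and $u=P_\mu u$, which forces $u=0$.
Hence $N_\mu$ exists, $d_\mu^\top=\one^\top N_\mu$, and $(I-P_\mu)N_\mu=I-\one\one^\top N_\mu=I-\one d_\mu^\top$.

On the compact set $\Lambda_M$, the continuous functions $N_\mu$ and $1/\mu(a|s)$ are bounded.
They are therefore Lipschitz in $\mu$, by the identity $Y^{-1}-V^{-1}=Y^{-1}(V-Y)V^{-1}$.
Every entry of every listed quantity is a polynomial in the entries of $\mu_w$, $\pi_w$, $1/\mu_w$, and $N_{\mu_w}$, so it is bounded and Lipschitz in $w$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem fixed}}\label{sec proof fixed}
\begin{proof}
By \eqref{eq N}, the matrix and the vector in \eqref{eq Ab} are continuous functions of $(\mu,\pi)$ on the compact set $\Lambda_M\times\Lambda_\Pi$.
By Lemma~\ref{lem nd}, the matrix is invertible there.
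So $w\mapsto-A_w^{-1}b_w$ is continuous and maps all of $\R^K$ into some closed ball.
Its set of fixed points is $\fW_*$.
This set lies in the ball and is nonempty by Brouwer's theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem trace}}\label{sec proof trace}
\begin{proof}
Let $\fH_t\doteq\sigma(Z_0,\dots,Z_t)$.
The variables $w_t$ and $F_{t,k}$ are $\fH_t$-measurable, and given $\fH_t$ the pair $Z_{t+1}$ has law $P_{\mu_{w_t}}(Z_t,\cdot)$.
Since $\rho$ is bounded and $w_t\in\fB$, the variables $F_{t,0},\dots,F_{t,n}$ and $\delta_t$ are bounded by a deterministic constant.
As $\Pi_R$ is nonexpansive, $\norm{w_{t+1}-w_t}=\fO(\alpha_t)$ on every trajectory.

Let $G_t$ be either $1$ or $F_{t,k}$, and let $\phi$ be a test function.
The numbers $c_t\doteq\E[G_{t-1}\phi_t]$ are bounded.
Replacing $w_{t+1}$ by $w_t$ and then conditioning on $\fH_t$ gives
\[
c_{t+1}=\E[G_t\,\phi(w_t,Z_{t+1})]+\fO(\alpha_t)=\E[G_t(P_\mu\phi)_t]+\fO(\alpha_t).
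\]
This proves the one-step identity
\begin{equation}\label{eq step}
G_{t-1}\phi_t\approx G_t(P_\mu\phi)_t.
\end{equation}
We use it twice.
For $G_t=1$ and the test function $N_\mu\phi$, it gives, by \eqref{eq N},
\begin{equation}\label{eq average}
\phi_t\approx(d_\mu^\top\phi)_t.
\end{equation}
For $G_t=F_{t,k}$ and the test function $\rho\phi$, it gives, because $P_\mu(\rho\phi)=P_\pi\phi$,
\begin{equation}\label{eq shift}
F_{t-1,k}(\rho\phi)_t\approx F_{t,k}(P_\pi\phi)_t.
\end{equation}

We now show by induction on $k\le n$ that $F_{t,k}\phi_t\approx(f_k^\top\phi)_t$ for all test functions $\phi$.
Both sides vanish for $k=-1$.
For $k\ge0$,
\begin{align*}
F_{t,k}\phi_t&=(i\phi)_t+\gamma F_{t-1,k-1}(\rho\phi)_t&&\text{(by \eqref{eq sarsa})}\\
&\approx\big(d_\mu^\top(i\phi)\big)_t+\gamma F_{t,k-1}(P_\pi\phi)_t&&\text{(by \eqref{eq average} and \eqref{eq shift})}\\
&\approx\big(d_\mu^\top(i\phi)+\gamma f_{k-1}^\top P_\pi\phi\big)_t&&\text{(induction hypothesis for $P_\pi\phi$)}\\
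&=(f_k^\top\phi)_t&&\text{(by \eqref{eq f}).}\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm main}}\label{sec proof main}
\begin{proof}
Since $A_{w_*}w_*+b_{w_*}=0$, we have
$A_ww+b_w=A_{w_*}(w-w_*)+(A_w-A_{w_*})w+(b_w-b_{w_*})$.
Hence
\begin{equation}\label{eq drift}
\indot{w-w_*}{A_ww+b_w}\le-\lambda_*\norm{w-w_*}^2\qquad\text{for all }w\in\fB.
\end{equation}
The left side vanishes on $\fW_*$, so $\fW_*\cap\fB=\{w_*\}$.

Consider the test function
\[
\psi(w,z)\doteq\indot{w-w_*}{x(z)}\,\big(r+\gamma P_{\pi_w}Xw-Xw\big)(z).
\]
It satisfies $\psi_t=\E[\indot{w_t-w_*}{\delta_tx(Z_t)}\mid\fH_t]$, and $f_n^\top\psi$ is the left side of \eqref{eq drift}.
Put $e_t\doteq\E\norm{w_t-w_*}^2$.
We drop the nonexpansive projection, which fixes $w_*$, and expand the square.
Lemma~\ref{lem trace} and \eqref{eq drift} then give
\begin{align*}
e_{t+1}&\le e_t+2\alpha_t\E[F_{t,n}\psi_t]+\fO(\alpha_t^2)\\
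&\le e_t+2\alpha_t\big(-\lambda_*e_t+c_t-c_{t+1}+C\alpha_t\big),
\end{align*}
where $|c_t|\le c$ and the constants $c,C\ge0$ do not depend on $t$ or $\alpha_\lambda$.
Multiply by $1/(2\alpha_t)=\alpha_\lambda(t+1)$ and put $y_t\doteq\alpha_\lambda t\,e_t+c_t$.
The result is
\begin{equation}\label{eq y}
y_{t+1}\le y_t-(\lambda_*-\alpha_\lambda)e_t+C\alpha_t,\qquad y_0\le c.
\end{equation}
Summing \eqref{eq y} gives $y_t\le c+C(1+\ln t)/(2\alpha_\lambda)$.
As $\alpha_\lambda t\,e_t\le y_t+c$, this proves \eqref{eq rate} with the second entry of the minimum, which already implies the rate of \citet{zw}.

For the first entry, suppose that $y_{t+1}>y_t$.
Then \eqref{eq y} forces $e_t\le C\alpha_t/(\lambda_*-\alpha_\lambda)$.
Since $\alpha_\lambda t\,\alpha_t\le1/2$,
\[
y_{t+1}\le y_t+C\alpha_t\le c+\frac{C}{2(\lambda_*-\alpha_\lambda)}+\frac{C}{2\alpha_\lambda}
=c+\frac{C}{2\alpha_\lambda}\cdot\frac{\lambda_*}{\lambda_*-\alpha_\lambda}.
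\]
The sequence $y_t$ starts at or below this level, and no upward step takes it higher.
So it never exceeds this level, and $\alpha_\lambda t\,e_t\le y_t+c$ completes the proof.
\end{proof}

\paragraph{The constants.}
The following bookkeeping is not needed for the theorem.
Let $|\phi|_L$ be the larger of $\sup|\phi|$ and the Lipschitz constant of $\phi$ in $w$.
With $r_{\max}\doteq\max_z|r(z)|$ and $x_{\max}\doteq\max_z\norm{x(z)}$, put
\[
U\doteq(r_{\max}+2Rx_{\max})x_{\max},\qquad
\sigma^2\doteq\max\Big\{1,\sup_t\E F_{t,n}^2\Big\},\qquad
\psi^{(j)}\doteq(\gamma P_\pi)^j\psi.
\]
Then $\norm{w_{t+1}-w_t}\le\alpha_tUF_{t,n}$, and $0\le F_{t,k}\le F_{t,n}$ for $k\le n$.
So one use of \eqref{eq step} adds at most $\sigma|\phi|_L$ to $|c_t|$ and at most $\sigma^2U|\phi|_L\,\alpha_t$ to the remainder.
For each $j\le n$, the induction uses \eqref{eq step} once with $N_\mu(i\psi^{(j)})$ and once with $\gamma\rho\psi^{(j)}$.
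Hence \eqref{eq rate} holds with
\[
c=\sigma H,\qquad C=\sigma^2\Big(UH+\frac{U^2}{2}\Big),\qquad
H\doteq\sum_{j\ge0}\Big(\big|N_\mu(i\psi^{(j)})\big|_L+\big|\gamma\rho\psi^{(j)}\big|_L\Big).
\]
Applying $P_\pi$ does not increase $\sup|\phi|$, and it raises the Lipschitz constant by at most a fixed multiple of $\sup|\phi|$.
Thus $|\psi^{(j)}|_L=\fO((j+1)\gamma^j)$, and for a given $R$ the sum $H$ is bounded independently of $n$.
For constants free of $\alpha_\lambda$, replace $\sigma$ by its upper bound $\max\{1,\ \max_zi(z)\sum_{j\le n}(\gamma\sup\rho)^j\}$.

\subsection{Proof of Theorem~\ref{thm prediction}}\label{sec proof prediction}
\begin{proof}
Run \eqref{eq sarsa} with the constant policies $\mu$ and $\pi$, the features $x(s,a)\doteq x(s)$, and the interest $i(s,a)\doteq i(s)\pi(a|s)/\mu(a|s)$.
Multiplying the first line of \eqref{eq td} by $\rho_t$ shows that the control trace is $\rho_t$ times the prediction trace.
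The TD errors also agree, so the two algorithms produce the same weights.
By induction in \eqref{eq f}, the emphatic weights of the pairs are $f_k(s,a)=f_k(s)\pi(a|s)$.
Hence $A_w=A_n$ and $b_w=b_n$ for every $w$.
Theorem~\ref{thm main} applies with $w_*=w_{*,n}$, $L_A=L_b=0$, and $\lambda_*=\lambda(-A_n)$, which is positive by Lemma~\ref{lem nd}.
\end{proof}

\end{document}
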